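# A Vanishing Approximation Gap for Simulation-free Inference in Nonlinear Latent SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent stochastic differential equations (SDEs) explain a noisy time series by a hidden diffusion. Simulation-free variational inference (VI) fits them by prescribing the one-time marginals of the approximate posterior. Smith, Trippe and Linderman proved that their simulation-free family, Helmholtz-SDE, has zero KL gap to the posterior when the model is linear and Gaussian. We extend this guarantee to nonconjugate models. We make Helmholtz-SDE the degree-zero member of a hierarchy in which the marginal density and the probability flux are both polynomials times a Gaussian. The gap tends to zero with the degree $d$ for nonlinear drifts, state-dependent diffusion coefficients and non-Gaussian likelihoods. It is exactly zero at finite degree for a class of models strictly containing the conjugate ones. For drifts of Hölder smoothness $s$, it is $O(d^{-2s+\eta})$ for every $\eta>0$. The exponent is optimal among all drift classes of the same VC dimension, including those that require simulation. These guarantees are attained by optimizing a convex objective.

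## 1 Introduction

A latent SDE describes data as noisy measurements of a state that moves randomly in continuous time [4, 5]. Fitting one by VI means searching a family of path laws for the member closest to the posterior. The smallest KL divergence available in the family, its *approximation gap*, limits the accuracy of inference. It also biases learning, because it is the difference between the log likelihood and the best evidence lower bound (ELBO).

Simulation-free methods [6, 7] specify the law of the state at each time, so that the ELBO can be estimated without solving an SDE. Smith, Trippe and Linderman [1] showed that the drift must then be optimized among those compatible with the marginals. Their main theorem says that the resulting algorithm, Helmholtz-SDE, has zero gap for a linear prior with Gaussian initial law and linear-Gaussian observations. Bartosh and Naesseth [2] obtained the same guarantee for a learned drift correction. Both results concern models that the Kalman–Bucy smoother already solves. For nonconjugate models, [1] bounds the improvement over an uncorrected drift, but not the remaining gap.

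We prove that the remaining gap can be removed without simulation. Gaussian marginals cannot achieve this, so we multiply them by a positive polynomial of degree $d$ and take the probability flux to be polynomial as well. A compatible drift is then explicit, and its optimal correction solves a linear system. Theorem 1 contains the theorem of [1] as the case $d=0$, shows that the gap vanishes for general models, and gives a rate. Theorem 2 shows that the exponent in this rate cannot be improved.

## 2 Problem Statement

**Model.** The prior on a latent path in $\mathbb R^K$ is

$$\mathbb P:\quad dx(t)=f(x(t),t)\,dt+\sigma(x(t),t)\,dw(t),\qquad x(0)\sim p_0=e^{-g_0},\qquad 0\le t\le T.$$

Write $\Sigma=\sigma\sigma^\top$ and $t_0=0$. The observation at time $t_i$, where $0\le t_1<\dots<t_N\le T$, has likelihood $e^{-g_i(x(t_i))}$. The posterior $\mathbb Q^\star$ and the marginal likelihood $Z$ are defined by

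$$\frac{d\mathbb Q^\star}{d\mathbb P}=\frac1Z\exp\Big(-\sum_{i=1}^Ng_i(x(t_i))\Big).$$

The gap of a family $\mathcal Q$ is $\inf_{\mathbb Q\in\mathcal Q}\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)$.

**Assumptions.** Appendix A.1 states two assumptions. Assumption (A1), in force throughout, asks for local regularity, polynomial growth, invertible $\sigma$ and a non-explosive prior. Assumption (A2), used only for rates, asks for Hölder smoothness $s$ of the drift and $s+1$ of the other ingredients, together with global bounds.

## 3 Background

### 3.1 The ELBO in terms of densities and fluxes

Let probability densities $q_t$ and a flux $j_t$ satisfy $\partial_tq+\nabla\cdot j=0$. Then $q$ solves the Fokker–Planck equation of

$$\mathbb Q:\quad dx=b\,dt+\sigma\,dw,\qquad x(0)\sim q_0,\qquad b=\frac{j+\frac12\nabla\cdot(\Sigma q)}{q}.\tag{1}$$

Define the residual $R(q,j)=j+\frac12\nabla\cdot(\Sigma q)-qf$, which equals $q(b-f)$. The negative ELBO of $\mathbb Q$ is

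$$\mathcal L(q,j)=\int q_0\log q_0\,dx+\sum_{i=0}^N\int g_i\,q_{t_i}\,dx+\frac12\int_0^T\!\!\int\frac{|\sigma^{-1}R(q,j)|^2}{q}\,dx\,dt.\tag{2}$$

We call the last term $\mathcal L_{\rm path}$. We also use (2) for unnormalized pairs with $q\ge0$, setting $0/0=0$. Since $R$ is linear, $\mathcal L$ is convex and $\mathcal L_{\rm path}$ is subadditive. This use of flux variables is due to Benamou and Brenier [8].

### 3.2 Gaussian one-time marginals

Helmholtz-SDE takes $q_t=\mathcal N(m(t),S(t))$ and state-independent $\Sigma$. To an affine reference drift it adds the best polynomial field of degree $\ell$ that preserves the marginals. Theorem 1 of [1] concerns the family $\mathcal Q_{(1)}$ with $\ell=1$.

No choice of drift extends that theorem to general models. By data processing, a family with Gaussian marginals has gap at least $\inf_{m,S}\mathrm{KL}(\mathcal N(m,S)\|q^\star_t)$, where $q^\star_t$ is any posterior marginal. By Pinsker's inequality, this is positive unless $q_t^\star$ is Gaussian.

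## 4 Polynomial Helmholtz-SDE: Simulation-free VI beyond conjugacy

We first enlarge the class of marginals (Section 4.1), then extend the Helmholtz correction to it (Section 4.2), and finally bound the gap (Section 4.3).

### 4.1 Polynomial marginals and fluxes

Let $\gamma$ be the standard Gaussian density on $\mathbb R^K$. For even $d\ge0$, let $\mathcal P_d$ be the set of polynomials $\rho$ of degree at most $d$ with

$$\int\rho\,\gamma=1,\qquad \inf_z\frac{\rho(z)}{(1+|z|)^d}>0.$$

For a vector field $J$, put $\delta J=z\cdot J-\nabla\cdot J$, so that $\nabla\cdot(J\gamma)=-\gamma\,\delta J$. A tuple $(m,S,\rho,J)$ is *admissible of degree $d$* if:

- $m(t)$, $S(t)\succ0$ and $\rho_t\in\mathcal P_d$ are continuously differentiable in $t$;
- $J_t$ is a polynomial field of degree at most $d+1$ with bounded measurable coefficients;
- $\partial_t\rho_t=\delta J_t$.

With $L=S^{1/2}$ and $z=L^{-1}(x-m)$, the tuple defines

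$$q_t(x)=\rho_t(z)\,\mathcal N(x\mid m,S),\qquad j_t(x)=\big\{\rho_t(z)(\dot m+\dot Lz)+LJ_t(z)\big\}\,\mathcal N(x\mid m,S).\tag{3}$$

The pair $(\rho\gamma,J\gamma)$ solves the continuity equation. Hence so does its image (3) under $z\mapsto m+Lz$.

The family is simulation-free. An expectation under $q_t$ is an expectation over $z\sim\gamma$ with weight $\rho_t(z)$. One can also sample $q_t$ directly, one coordinate at a time, since each conditional density is a polynomial times a Gaussian.

### 4.2 The correction at fixed marginals

Expand $\rho_t=\sum_\alpha c_\alpha(t)H_\alpha$ in Hermite polynomials. Since $\delta\nabla H_\alpha=|\alpha|H_\alpha$ and $c_0$ is constant, an admissible flux is

$$J^{\rm ref}_t=\sum_{\alpha\ne0}\frac{\dot c_\alpha(t)}{|\alpha|}\nabla H_\alpha.$$

Let $b^{\rm ref}$ be its drift (1). Any other admissible flux differs from $J^{\rm ref}$ by a field $V$ of degree at most $d+1$ with $\delta V=0$. These are the Gaussian divergence-free fields used in [1].

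Fix a basis $(V_k)$ of this space. Put $\xi_k=LV_k(z)/\rho_t(z)$ and $\langle\xi,\xi'\rangle_t=\mathbb E_{q_t}[\xi^\top\Sigma^{-1}\xi']$. The *corrected drift* is $b^{\rm ref}+\sum_k\kappa_k(t)\xi_k$, where

$$\sum_l\langle\xi_k,\xi_l\rangle_t\,\kappa_l(t)=\langle\xi_k,f-b^{\rm ref}\rangle_t\quad\text{for all }k.\tag{4}$$

Let $\mathcal Q_d$ consist of the laws with corrected drift and even degree at most $d$. Its gap

$$\Delta_d=\inf_{\mathbb Q\in\mathcal Q_d}\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)$$

is nonincreasing in $d$. For state-independent $\Sigma$, $\mathcal Q_0$ is exactly the family $\mathcal Q_{(1)}$ of [1]. Indeed, then $\rho=1$, $b^{\rm ref}$ is their reference drift, and (4) is their degree-one projection.

**Proposition 1.** For every admissible tuple, (1) has a unique strong solution. Its marginals are (3), and $\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)=\mathcal L(q,j)+\log Z<\infty$. The infimum of this quantity over admissible tuples of degree at most $d$ is $\Delta_d$. At fixed $(m,S)$, minimizing it over $(\rho,J)$ is a convex problem.

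*Proof.* See Appendix A.3. □

### 4.3 Optimality

**Theorem 1 (Optimality beyond the conjugate setting).** Suppose (A1) holds.

1. *(Exactness.)* Let $f$ be affine in $x$ and $\sigma$ state-independent. Suppose $p_0=\pi_0\,\mathcal N(m_0,S_0)$ and $e^{-g_i}=\pi_ie^{-G_i}$ for $i\ge1$. Here each $\pi_i$ is a positive polynomial, and each $G_i$ is a polynomial of degree at most two that is bounded below. Then $\Delta_d=0$ for $d=\sum_{i=0}^N\deg\pi_i$.
2. *(Vanishing gap.)* For every model, $\lim_{d\to\infty}\Delta_d=0$.
3. *(Rate.)* If (A2) holds with smoothness $s$, then for every $\eta>0$,
$$\Delta_d\le C_\eta\,d^{-2s+\eta},\qquad d\ge2.$$
The constant depends on the model only through $K,T,N,s,|f(0)|$ and the bounds in (A2).

Parts 2 and 3 remain true with $m\equiv0$ and $S\equiv hI$ held fixed, for a suitable scalar $h=h(d)$.

*Proof.* In part 1, the posterior density and flux already have the form (3). For parts 2 and 3, we mollify them, project the initial density and the flux onto Hermite functions, and let the continuity equation determine the later densities. A small polynomial term restores positivity. See Appendices B and C.1–C.3. □

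Part 1 with constant $\pi_i$ is Theorem 1 of [1]. Part 3 also controls learning. If (A2) holds uniformly over a set of model parameters, an $\varepsilon$-maximizer of the ELBO has log likelihood within $\varepsilon+C_\eta d^{-2s+\eta}$ of the supremum.

The next result applies to any class of drifts, whether or not its marginals are tractable.

**Theorem 2 (Optimality of the exponent).** Fix $\sigma=I$, $p_0=\mathcal N(0,I)$, and likelihoods satisfying (A2) with $t_N<T$. There is $c>0$ with the following property. Let $\mathcal B$ be a class of vector fields such that the sets $\{x:b_1(x)>0\}$, $b\in\mathcal B$, have VC dimension at most $D$, where $D\ge1$. Then there is a prior drift with $\|f\|_{C^s_b}\le1$ such that

$$\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)\ge c\,D^{-2s/K}$$

for every solution law $\mathbb Q$ of $dx=b(x,t)\,dt+dw$ with $b(\cdot,t)\in\mathcal B$ for all $t$. In particular, $\sup_{\|f\|_{C_b^s}\le1}\Delta_d\ge c'd^{-2s}$ for $d\ge2$.

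*Proof.* A small gap forces $b_1$ to reproduce the sign pattern of $f_1$ on a fine grid, and a VC class contains too few patterns. See Appendix C.4. □

The family $\mathcal Q_d$ has $D\asymp d^K$ coefficients at each time, and its gap is at most $D^{-2s/K+o(1)}$. In this worst-case sense, allowing simulation does not improve the exponent.

## 5 Related Work

**Posteriors with prescribed marginals.** We take the optimization over divergence-free fields, its Hermite description, and the idea of smoothing the marginals in time from [1]. Gauge Matching [2] permits state-dependent diffusion but keeps Gaussian marginals, so the obstruction of Section 3.2 applies to it. Sutter, Ganguly and Koeppl [9] derive drifts for mixture marginals. Boufalis, Bartosh and Naesseth [3] train Gaussian mixture marginals without simulation and report empirical gains. Hua, Vanden-Eijnden and Chen [10] parameterize density and flux jointly by neural networks.

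**Approximation theory.** Densities formed from a polynomial and a Gaussian go back to Gram–Charlier series and Gallant and Nychka [11]. EigenVI [12] uses them for static targets. Raj, Şimşekli and Rudi [13] give rates for approximating Fokker–Planck solutions by positive semidefinite models. Tzen and Raginsky [14] approximate the Föllmer drift by neural networks for a Brownian reference. We know of no earlier simulation-free family with a proven vanishing path-space gap for general nonlinear latent SDEs. Our proofs adapt the commutator argument of Friedrichs and DiPerna–Lions [15], Fleming's logarithmic transformation [16], and the packing argument of Maiorov and Ratsaby [17].

## 6 Examples

### 6.1 Poisson counts

Take a linear Gaussian prior and Poisson counts $y_i$ with rate $\lambda_0+|Cx+c|^2$, where $\lambda_0>0$. Part 1 gives zero gap at $d=2\sum_iy_i$.

Gaussian marginals can be arbitrarily poor for such data. Let the prior be Brownian motion started from $\mathcal N(0,I)$. At one time, let each coordinate emit a count with rate $1+x_k^2$, and suppose all counts equal one. The posterior marginal at that time is a product of $K$ copies of a non-Gaussian density. KL divergence to a product is superadditive, so every family with Gaussian marginals has gap at least $cK$. In contrast, $\Delta_{2K}=0$.

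### 6.2 Nonlinear dynamics

The stochastic Lorenz system has a quadratic drift and does not explode, since its quadratic part is orthogonal to $x$. With Gaussian initial law and observations, part 2 applies.

Now take a softplus or tanh network drift, constant invertible $\sigma$, Gaussian initial law and linear-Gaussian observations. These are the models fitted with Helmholtz-SDE in [1]. They satisfy (A2) for every $s$, so their gap decays faster than every power of $d$.

## 7 Discussion

The restriction to conjugate models in earlier zero-gap theorems comes from Gaussian marginals. With polynomial densities and fluxes, simulation-free VI approximates general posteriors, and it does so with the best possible exponent.

Our results concern approximation, and we make no claim about running time or empirical performance. As in [1], the coefficients are unrestricted functions of time, and the expectations in (4) are taken to be exact. The number of coefficients grows like $d^K$. Theorem 2 shows that this is unavoidable for a drift class fixed in advance, though not for classes built from $f$ itself. We leave open whether the factor $d^\eta$ can be removed.

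# Appendix

- Appendix A: Background
- Appendix B: Approximation lemmas
- Appendix C: Optimality of polynomial Helmholtz-SDE

**Notation.** We write $\mathrm{poly}(x)$ for a bound $C(1+|x|)^C$ that is uniform in $t$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-p})$ for every $p$. For a kernel $k$, put $k_\varepsilon=\varepsilon^{-K}k(\cdot/\varepsilon)$. Constants may change between occurrences, and time arguments are often omitted.

## A Background

### A.1 Technical assumptions

**Assumption (A1).** The coefficients $f,\sigma$ are measurable, and $\sigma$ is invertible and differentiable in $x$. Uniformly in $t$, $f$ and $\nabla\sigma$ are locally Lipschitz in $x$. The $g_i$ are continuous. The norms of $f,\sigma,\nabla\sigma,\sigma^{-1},g_0,\dots,g_N$ are at most $\mathrm{poly}(x)$. The prior does not explode, and $Z<\infty$.

Fix a noninteger $s>1$. Call a function $\varphi$ *tame* if it is positive and bounded and

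$$\|\log\varphi\|_{C^{s+1}(B(x,1))}\le\mathrm{poly}(x).$$

Products of tame functions are tame.

**Assumption (A2).** The coefficients $f,\sigma$ do not depend on time, $\nabla f\in C_b^{s-1}$, $\sigma\in C_b^{s+1}$, and $\sigma^{-1}$ is bounded. Each $e^{-g_i}$, $0\le i\le N$, is tame, and $p_0$ has finite moments of all orders.

### A.2 Standard results

**(G) Girsanov's theorem** [18; 19, Ch. 7]. Let $\mathbb P$ be as in (A1). A law $\mathbb Q$ has $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$ exactly when its coordinate process solves $dx=(f+a_t)\,dt+\sigma\,dw$ for an adapted $a$ such that

$$\mathrm{KL}(\mathbb Q_0\|p_0)+\tfrac12\mathbb E_{\mathbb Q}\int_0^T|\sigma^{-1}a_t|^2dt$$

is finite. This sum then equals $\mathrm{KL}(\mathbb Q\|\mathbb P)$. If $a$ is adapted to a larger filtration, the sum is an upper bound.

**(S) Superposition** [20, Thm. 2.5]. A weakly continuous probability solution $q$ of the Fokker–Planck equation with $\iint(|b|+|\Sigma|)q<\infty$ is the marginal flow of a weak solution of the SDE.

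**(K) Densities** [21, Ch. 2]. By Krylov's estimate and localization, the marginal of $\mathbb P$ at time $t$ has a density for almost every $t$.

**(P) Local Schauder estimate** [22, Ch. 3; 23, Thm. IV.10.1]. Let $\varphi$ solve a homogeneous, uniformly parabolic equation on $B(0,1)\times[0,1]$ with time-independent $C^{s-1}$ coefficients. Then $\|\varphi_1\|_{C^{s+1}(B(0,1/2))}\le C\sup|\varphi|$. The same bound holds for all $\varphi_t$, $0\le t\le1$, after adding $C\|\varphi_0\|_{C^{s+1}(B(0,1))}$ to the right side.

### A.3 Proof of Proposition 1

By compactness, $\rho_t(z)\ge c(1+|z|)^d$ uniformly in $t$. The drift is

$$b=\dot m+\dot Lz+LJ/\rho+\tfrac12\Sigma L^{-1}(\nabla\rho/\rho-z)+\tfrac12\nabla\cdot\Sigma.\tag{5}$$

It is locally Lipschitz in $x$ and has polynomial growth. By (S), there is a weak solution with marginals $q_t$. Pathwise uniqueness and the Yamada–Watanabe theorem make it the unique strong solution. All terms of (2) are finite, so (G) and the definition of $\mathbb Q^\star$ give the KL identity.

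At fixed marginals, only $\mathcal L_{\rm path}$ depends on $J$, and (4) gives the normal equations of its integrand. By (A1), the Gram matrix is uniformly positive definite in $t$ and the right side is bounded. The minimizing flux is therefore admissible, which proves the statement about $\Delta_d$.

Finally, at fixed $(m,S)$ the admissible set is convex and the map $(\rho,J)\mapsto(q,j)$ is linear. □

In particular, $\Delta_d$ depends on the model only through $\sigma$ and $\mathbb Q^\star$.

## B Approximation lemmas

Lemma 1 relaxes the regularity required in time. Lemma 2 converts a smooth density and flux into a polynomial pair. Lemma 3 supplies the smoothness needed for the rate.

### B.1 Smoothing in time

**Lemma 1.** Let $m$ and $S\succ0$ be Lipschitz in $t$. Let $J_t$ have degree at most $d+1$ and coefficients in $L^2[0,T]$. Suppose $\rho_t=\rho_0+\int_0^t\delta J_\tau\,d\tau\in\mathcal P_d$ for all $t$. Then the pair (3) satisfies $\Delta_d\le\mathcal L(q,j)+\log Z$.

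*Proof.* For almost every $t$, $J_t$ lies in the finite-dimensional space

$$W=\{J:\deg J\le d+1,\ \deg\delta J\le d\}.$$

Choose continuous $J^k\to J$ in $L^2([0,T];W)$ and put $\rho^k_t=\rho_0+\int_0^t\delta J^k_\tau\,d\tau$. Normalization is preserved because $\int\gamma\,\delta J^k=0$. The coefficients of $\rho^k$ converge uniformly, so $\rho_t^k\ge c(1+|z|)^d$ for large $k$.

Similarly, approximate $\dot m$ and $\dot L$ boundedly and almost everywhere by continuous functions, keeping $\dot L$ symmetric, and integrate. If $m,L$ are already $C^1$, leave them unchanged. The resulting tuples are admissible for large $k$.

Write (2) in the variable $z$. The first two terms converge by dominated convergence. The last is half the squared $L^2(dt\otimes\gamma)$ norm of $\sqrt{\rho^k}\,\sigma^{-1}(b^k-f)$. By (5), this field has the form $A^k+B^kJ^k$, where $A^k,B^k$ converge almost everywhere under a common polynomial bound in $z$. It therefore converges in $L^2$. Proposition 1 completes the proof. □

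### B.2 Polynomial approximation of densities and fluxes

Fix $\eta\in(0,1)$. Let $\chi_1$ be the square of a smooth $[0,1]$-valued function that equals one on $B(0,1/2)$ and zero outside $B(0,1)$. For each integer $n\ge2$, put

$$h=n^{\eta-1},\qquad \chi(x)=\chi_1(n^{-\eta/2}x),\qquad d=128(n+2).$$

Note that $|\nabla\chi|^2\le C\chi$.

**Lemma 2.** For each $n$, let $u$ be a real function and $v$ a vector field, both smooth in $x$. Suppose

$$u_t=u_0-\int_0^t\nabla\cdot v_\tau\,d\tau,\qquad\int u_0=1,\qquad\chi u\ge0.\tag{6}$$

Suppose also that for all multi-indices $\alpha,\beta$, with constants independent of $n$,

$$\|x^\alpha\partial^\beta u_0\|_{L^2(dx)}+\|x^\alpha\partial^\beta v\|_{L^2(dx\,dt)}\le C_{\alpha\beta}h^{-|\beta|}.\tag{7}$$

Then, as $n\to\infty$,

$$\Delta_d\le\log Z+\mathcal L(\chi u,\chi v)+O(n^{-\infty})\big(1+|\mathcal L(\chi u,\chi v)|\big).$$

The bound is achieved using only $m=0$ and $S=hI$.

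*Proof.* We project onto Hermite functions, dominate the error by a positive function of the same form, and estimate the cost of adding that function.

**Step (i): Projection.** The operator $\mathcal H=-h\sum_k\partial_k^2+|x|^2/h$ has eigenvalues $2|\alpha|+K$. Its eigenfunctions with $|\alpha|\le n$ span the polynomials of degree at most $n$ times $e^{-|x|^2/2h}$. Let $\Pi$ be the $L^2(dx)$ projection onto this span, and set

$$\tilde v_t=\Pi v_t,\qquad\tilde u_t=\Pi u_0-\int_0^t\nabla\cdot\tilde v_\tau\,d\tau.$$

The operator $\mathcal H^p$ is a fixed linear combination of terms $(x/\sqrt h)^\alpha(\sqrt h\,\partial)^\beta$ with $|\alpha|+|\beta|\le2p$. Thus (7) gives $\|\mathcal H^pu_0\|_2\le C_ph^{-p}$. For $p\ge p'$,

$$\|\mathcal H^{p'}(1-\Pi)u_0\|_2\le C_p\,n^{p'-p}h^{-p}=C_p\,n^{p'-\eta p}.$$

The same holds for $v$ in $L^2(dx\,dt)$. After rescaling by $\sqrt h$, Sobolev embedding gives $\|\varphi\|_{C_b^2}\le Cn^C\|\mathcal H^{K+2}\varphi\|_2$. Define

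$$\|(u,v)\|_*=\sup_t\big(\|u_t\|_\infty+\|\nabla u_t\|_\infty\big)+\Big(\int_0^T\|v_t\|_\infty^2\,dt\Big)^{1/2}.$$

Since $p$ is arbitrary, $\|(\tilde u-u,\tilde v-v)\|_*=O(n^{-\infty})$.

For $|\beta|\le2$, Sobolev embedding and (7) also bound $\|x^\alpha\partial^\beta u_0\|_\infty$ and $\|x^\alpha\partial^\beta v\|_{L^2_tL^\infty_x}$ by $C_\alpha n^{K+2}$. The exponent does not depend on $\alpha$, and $1-\chi$ vanishes for $|x|\le n^{\eta/2}/2$. Hence

$$\|(\tilde u-\chi u,\tilde v-\chi v)\|_*=O(n^{-\infty}),\qquad\|(\tilde u,\tilde v)\|_*\le Cn^{K+2}.\tag{8}$$

**Step (ii): A dominating function.** Put $z=x/\sqrt h$, $n'=n+2$ and

$$\psi(x)=e^{-|z|^2/2}\sum_{i=0}^{64n'}\frac{(|z|^2/2)^i}{i!}.$$

This is the probability that a Poisson variable of mean $|z|^2/2$ is at most $64n'$. So $\psi\le1$, and Markov's inequality gives $\psi\ge1/2$ for $|z|^2\le64n'$. Differentiation gives $|\nabla\psi|\le(|x|/h)\psi$. Termwise integration gives $\int(1+|x|)^p\psi\le C_pn^{C_p}$ for every $p$.

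Let $\varphi=P(z)e^{-|z|^2/2}$ with $\deg P\le n'$. On the ball $|z|^2\le n'$ we have $|P|\le e^{n'/2}\|\varphi\|_\infty$. By Chebyshev's growth inequality, a univariate polynomial of degree at most $n'$ that is bounded by one on $[-1,1]$ is bounded by $(2|y|)^{n'}$ for $|y|\ge1$. Apply this along lines through the origin. With $r=|z|^2/n'\ge1$, we get

$$|P(z)|\le\|\varphi\|_\infty(4er)^{n'/2}.$$

The term $i=n'$ in the sum defining $\psi$ is at least $(r/2)^{n'}$. For $r\ge64$, therefore,

$$|\varphi|/\psi\le\|\varphi\|_\infty(16e/r)^{n'/2}\le\|\varphi\|_\infty(e/4)^{n'/2}.$$

This applies to $\tilde u_t$ and to the components of $\nabla\tilde u_t$ and $\tilde v_t$. Also $\chi=0$ for $r\ge64$. Using the second bound in (8) on this region and the first on its complement, we obtain on all of $\mathbb R^K$

$$|\tilde u-\chi u|+|\nabla(\tilde u-\chi u)|\le O(n^{-\infty})\,\psi,\qquad|\tilde v-\chi v|\le O(n^{-\infty})\,\omega(t)\psi,\tag{9}$$

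where $\|\omega\|_{L^2[0,T]}\le1$.

**Step (iii): The cost of positivity.** Fix a large $\Lambda$, and define

$$\bar q=\tilde u+n^{-\Lambda}\psi,\qquad u'=\bar q-\chi u,\qquad v'=\tilde v-\chi v.$$

For large $n$, (9) gives

$$\tfrac12n^{-\Lambda}\psi\le u'\le2n^{-\Lambda}\psi,\qquad|\nabla u'|\le n^{-\Lambda}(1+|x|/h)\psi,\qquad|v'|\le n^{-\Lambda}\omega\psi.$$

By (A1), the quantities $\mathcal L_{\rm path}(u',v')$, $\int u'_t$ and $\int|g_i|u'_t$ are all $O(n^{C-\Lambda})$, with $C$ independent of $\Lambda$. Convexity of $y\log y$ gives

$$\bar q_0\log\bar q_0\le\chi u_0\log(\chi u_0)+u_0'(1+\log\bar q_0),$$

and $\log\bar q_0\le C\log n$ by (8). Since $\mathcal L_{\rm path}$ is subadditive,

$$\mathcal L(\bar q,\tilde v)\le\mathcal L(\chi u,\chi v)+O(n^{C-\Lambda}).$$

The mass $1/\lambda$ of $\bar q_t$ is constant in $t$ and equals $1+O(n^{C-\Lambda})$. Because $\bar q\ge\frac12n^{-\Lambda}\psi$, the pair $(\lambda\bar q,\lambda\tilde v)$ satisfies the hypotheses of Lemma 1 with $m=0$, $S=hI$ and degree $128n'$. Its objective is $\lambda\mathcal L(\bar q,\tilde v)+\log\lambda$. As $\Lambda$ is arbitrary, the lemma follows. □

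### B.3 Regularity of the posterior

**Lemma 3.** Under (A2), $\mathbb Q^\star$ is a diffusion with drift $f^\star=f+\Sigma\nabla\log B_t$ and marginals $q_t^\star$, where $B_t$ and $q_t^\star$ are tame uniformly in $t$. Every moment of $q_t^\star$ is bounded uniformly in $t$.

*Proof.* Let $\nabla\bar f$ and $c$ belong to $C_b^{s-1}$. Let $X$ solve $dX=\bar f(X)\,dt+\sigma(X)\,dw$ with $X_0=x$. For tame $\varphi_0$, define

$$\varphi_t(x)=\mathbb E\Big[\varphi_0(X_t)\exp\int_0^tc(X_\tau)\,d\tau\Big].\tag{10}$$

Steps (i)–(iii) show that $\varphi_t$ is tame uniformly on $[0,T]$, and Step (iv) applies this to the posterior. To begin, $\varphi_t\le C$, and Jensen's inequality gives $\log\varphi_t(x)\ge-\mathrm{poly}(x)$.

**Step (i): Continuity of the logarithm in space.** Fix $x,t$. Let $Y$ be the random variable inside (10) divided by $\varphi_t(x)$. Then $0<Y\le e^U$ with $U=\mathrm{poly}(x)$. Reweight the Wiener measure by $Y$, and write $\mathbb E'$ for the new expectation.

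By martingale representation and Girsanov's theorem, there is an adapted $\theta$ such that $w'=w-\int\theta\,d\tau$ is a Brownian motion under the new measure and

$$\log Y=M+\tfrac12I,\qquad M=\int_0^t\theta\cdot dw',\qquad I=\int_0^t|\theta|^2d\tau.$$

We have $\mathbb E'e^{-M/2-I/8}\le1$ and $-M\ge I/2-U$. Hence $\mathbb E'e^{(I-4U)/8}\le1$, so each moment of $I$ is at most $\mathrm{poly}(x)$.

Put $a=\sigma(X)\theta$. For $|y-x|\le1$, solve

$$dX^y=(\bar f(X^y)+a)\,d\tau+\sigma(X^y)\,dw',\qquad X_0^y=y.$$

Then $X^x=X$, and the control $a$ cancels in $X^y-X$. The Burkholder and Gronwall inequalities give, for $p\ge2$,

$$\mathbb E'\sup|X^y-X|^p\le C_p|y-x|^p,\qquad\mathbb E'\sup|X|^p\le\mathrm{poly}(x).$$

The Gibbs variational inequality and (G) give

$$\log\varphi_t(y)\ge\mathbb E'\Big[\log\varphi_0(X^y_t)+\int_0^t\Big(c(X^y)-\tfrac12|\sigma(X^y)^{-1}a|^2\Big)d\tau\Big].$$

Equality holds at $y=x$, because $\mathbb E'\log Y=\frac12\mathbb E'I$.

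Subtract the two relations. We have $|\nabla\log\varphi_0|\le\mathrm{poly}$, the function $c$ is Hölder with exponent $\vartheta=\min(1,s-1)$, and

$$\big||\sigma(X^y)^{-1}a|^2-|\theta|^2\big|\le C|X^y-X|\,|\theta|^2.$$

Hölder's inequality, followed by exchanging $x$ and $y$, yields

$$|\log\varphi_t(x)-\log\varphi_t(y)|\le\mathrm{poly}(x)\,|x-y|^\vartheta.$$

**Step (ii): Comparability on small cylinders.** By Step (i), there is $r_1=1/\mathrm{poly}(x)$ such that $\varphi_t(y)/\varphi_t(x)\in[\frac12,2]$ on $B(x,r_1)$ for all $t$.

If $C(1+|x|)r^2\le r_1$, the exponential martingale inequality bounds the probability that $X$ leaves this ball before time $r^2$ by $C\exp(-r_1^2/(Cr^2))$. Since $\varphi_t(x)\ge e^{-\mathrm{poly}(x)}$, we can choose $r=1/\mathrm{poly}(x)$ so that this probability is at most $\min\{\frac12,\inf_t\varphi_t(x)\}$. We also require $r\le r_1$, $r^2\le T$ and $r(1+|x|)\le1$.

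For $0\le\tau\le r^2$, the Markov property gives $\varphi_{t+\tau}(x)=\mathbb E[\varphi_t(X_\tau)e^{\int_0^\tau c}]$. Splitting on the exit event shows that

$$C^{-1}\varphi_t(x)\le\varphi_{t+\tau}(x)\le C\varphi_t(x).$$

Thus $\varphi$ varies by a bounded factor on every cylinder with base $B(x,r)$ and duration $r^2$.

**Step (iii): Derivatives.** The function (10) is continuous and solves

$$\partial_t\varphi=\tfrac12\Sigma:\nabla^2\varphi+\bar f\cdot\nabla\varphi+c\varphi$$

classically. Indeed, by the strong Markov property it agrees on each cylinder with the solution of the Dirichlet problem having its own boundary values.

Use the cylinder $B(x,r)\times[t-r^2,t]$ if $t\ge r^2$, and $B(x,r)\times[0,r^2]$ otherwise. After rescaling to unit size, the coefficients have bounded $C^{s-1}$ norms. By (P), Step (ii) and tameness of $\varphi_0$,

$$\|\varphi_t\|_{C^{s+1}(B(x,r/2))}\le\mathrm{poly}(x)\,\varphi_t(x).$$

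On this ball $\varphi_t\ge\varphi_t(x)/2$, so the norm of $\log\varphi_t$ is at most $\mathrm{poly}(x)$. Covering $B(x,1)$ by such balls proves tameness.

**Step (iv): Forward and backward factors.** Let

$$B_t(x)=\mathbb E_{\mathbb P}\Big[\prod_{t_i>t}e^{-g_i(x(t_i))}\,\Big|\,x(t)=x\Big].$$

Let $A_t$ be the prior density of $x(t)$ weighted by the likelihoods with $t_i\le t$. Then $q_t^\star=A_tB_t/Z$, and Doob's transform gives the stated drift.

The function $B_t$ arises from finitely many multiplications by likelihoods and applications of (10) with $(\bar f,c)=(f,0)$. The same holds for $A_t$, starting from $p_0$, with the adjoint coefficients

$$\bar f=\nabla\cdot\Sigma-f,\qquad c=\tfrac12\nabla\cdot(\nabla\cdot\Sigma)-\nabla\cdot f.$$

To justify this, kill both diffusions outside a ball, use that adjoint operators have transposed Green functions [22, Ch. 3, §7], and let the radius increase. Hence $A_t$ and $B_t$ are tame.

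Finally, $Z$ is bounded above because the likelihoods are bounded, and below by Jensen's inequality. So $q_t^\star$ is tame and $d\mathbb Q^\star/d\mathbb P\le C$. The moment bounds follow from those of the prior. □

## C Optimality of polynomial Helmholtz-SDE

### C.1 Exactness: Theorem 1, part 1

Let $\Gamma$ be the posterior of the model with every $\pi_i$ replaced by one. It is Gauss–Markov, with an affine drift $b^\Gamma$ whose coefficients are bounded. Its marginals $\mathcal N_t=\mathcal N(m(t),S(t))$ have Lipschitz $m$ and $S\succ0$.

The law $\mathbb Q^\star$ is $\Gamma$ reweighted by $\prod_{i=0}^N\pi_i(x(t_i))$. Define

$$A_t(x)=\mathbb E_\Gamma\Big[\prod_{t_i\le t}\pi_i(x(t_i))\,\Big|\,x(t)=x\Big],\qquad B_t(x)=\mathbb E_\Gamma\Big[\prod_{t_i>t}\pi_i(x(t_i))\,\Big|\,x(t)=x\Big].$$

Gaussian conditional laws have means affine in $x$ and covariances independent of $x$. Thus $A_t,B_t$ are positive polynomials with bounded coefficients, and their degrees sum to at most $d$.

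The posterior drift is $b^\Gamma+\Sigma\nabla\log B_t$. For a constant $c$, the posterior density and flux are

$$q^\star=cAB\,\mathcal N_t,\qquad j^\star=c\,(AB\,b^\Gamma+A\,\Sigma\nabla B)\,\mathcal N_t-\tfrac12\Sigma\nabla q^\star.$$

They have the form (3), with $\rho^\star>0$ of degree at most $d$ and $J^\star$ of degree at most $d+1$ with bounded coefficients. The continuity equation gives $\partial_t\rho^\star=\delta J^\star$ in integrated form. By (G), $\mathcal L(q^\star,j^\star)=-\log Z$.

It remains to obtain the lower bound required in $\mathcal P_d$. Let $\rho^\circ\in\mathcal P_d$ be proportional to $(1+|z|^2)^{d/2}$. The pair $(\rho^\circ,0)$, with the same $(m,S)$, has finite objective. Lemma 1 applies to

$$(1-\varepsilon)(\rho^\star,J^\star)+\varepsilon(\rho^\circ,0),$$

and convexity gives $\Delta_d\le C\varepsilon$. Let $\varepsilon\to0$. □

### C.2 Vanishing gap: Theorem 1, part 2

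**Step (i): Localization.** Let $\mathbb Q^r$ be $\mathbb Q^\star$ conditioned on $E_r=\{\sup_t|x(t)|\le r\}$. Then

$$\mathrm{KL}(\mathbb Q^r\|\mathbb Q^\star)=-\log\mathbb Q^\star(E_r)\to0\quad\text{as }r\to\infty.$$

Fix a large $r$. Until the end of the proof, expectations are under $\mathbb Q^r$, and constants may depend on $r$.

The density of $\mathbb Q^r$ with respect to $\mathbb P$ is bounded. By (K), its marginals $\mu_t$ have densities for almost every $t$. The density $\mu_0$ is bounded and compactly supported. By (G), $\mathbb Q^r$ has a drift $f+a_t$ with

$$\mathrm{KL}(\mathbb Q^r\|\mathbb Q^\star)-\log Z=\int\mu_0\log\mu_0+\sum_{i=0}^N\int g_i\,d\mu_{t_i}+\tfrac12\mathbb E\int_0^T|\sigma^{-1}a_t|^2dt.\tag{11}$$

**Step (ii): Mollification.** Let $k$ be a probability density that is the fourth power of a smooth function supported in the unit ball. Then $\int(k+|\nabla k|)^4/k^3<\infty$. Writing $X=x(t)$, define for $0<\varepsilon\le1$

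$$u_t(x)=\mathbb E\,k_\varepsilon(x-X),\qquad v_t(x)=\mathbb E\big[(f(X)+a_t)k_\varepsilon(x-X)-\tfrac12\Sigma(X)\nabla k_\varepsilon(x-X)\big].$$

Itô's formula gives (6). The residual is $R(u,v)=\mathbb E[a_tk_\varepsilon(x-X)]+c_\varepsilon$, where

$$c_\varepsilon(x)=\mathbb E\Big[\big(f(X)-f(x)+\tfrac12\nabla\cdot\Sigma(x)\big)k_\varepsilon(x-X)+\tfrac12\big(\Sigma(x)-\Sigma(X)\big)\nabla k_\varepsilon(x-X)\Big].$$

By Cauchy–Schwarz and local Lipschitz continuity of $\sigma$, the first part of the residual satisfies

$$\int\frac{|\sigma(x)^{-1}\mathbb E[a_tk_\varepsilon(x-X)]|^2}{u_t(x)}\,dx\le\mathbb E\int|\sigma(x)^{-1}a_t|^2k_\varepsilon(x-X)\,dx\le(1+C\varepsilon)\,\mathbb E|\sigma(X)^{-1}a_t|^2.\tag{12}$$

**Step (iii): The commutator.** We have $|c_\varepsilon(x)|\le C\,\mathbb E[(k_\varepsilon+\varepsilon|\nabla k_\varepsilon|)(x-X)]$. Hölder's inequality therefore gives

$$\int\frac{|c_\varepsilon|^4}{u_t^3}\le C\int\frac{(k+|\nabla k|)^4}{k^3}\le C.$$

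The same pointwise bound shows that the linear maps $\mu_t\mapsto c_\varepsilon$ are bounded from $L^1(B(0,r))$ to $L^1$, uniformly in $\varepsilon$ and $t$. For a smooth compactly supported $\mu$, the image is

$$(f\mu)*k_\varepsilon-f\,(\mu*k_\varepsilon)+\tfrac12\nabla\cdot\big(\Sigma\,(\mu*k_\varepsilon)\big)-\tfrac12\big(\nabla\cdot(\Sigma\mu)\big)*k_\varepsilon,$$

which tends to zero in $L^1$. By density, $\|c_\varepsilon\|_{L^1}\to0$ for almost every $t$. Interpolation gives

$$\int\frac{|c_\varepsilon|^2}{u_t}\le\Big(\int|c_\varepsilon|\Big)^{2/3}\Big(\int\frac{|c_\varepsilon|^4}{u_t^3}\Big)^{1/3}.$$

By bounded convergence, $\iint|c_\varepsilon|^2/u\to0$.

**Step (iv): Conclusion.** Combine Step (iii) with (12) by the triangle inequality. It follows that $\limsup_{\varepsilon\to0}\mathcal L_{\rm path}(u,v)$ is at most the last term of (11). Jensen's inequality gives $\int u_0\log u_0\le\int\mu_0\log\mu_0$, and continuity gives $\int g_iu_{t_i}\to\int g_i\,d\mu_{t_i}$. Thus

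$$\limsup_{\varepsilon\to0}\mathcal L(u,v)+\log Z\le\mathrm{KL}(\mathbb Q^r\|\mathbb Q^\star).$$

For fixed $\varepsilon$, the pair $(u,v)$ is compactly supported. Each spatial derivative of $v_t$ is bounded by $C(1+\mathbb E|a_t|)$, which lies in $L^2[0,T]$. So (7) holds, and $(\chi u,\chi v)=(u,v)$ for large $n$. Lemma 2 with $\eta=1/2$ gives $\lim_d\Delta_d\le\mathcal L(u,v)+\log Z$. Let $\varepsilon\to0$ and then $r\to\infty$. □

### C.3 Rate: Theorem 1, part 3

By Lemma 3, the model with prior $\mathbb Q^\star$ and no observations satisfies (A1). It has the same gaps $\Delta_d$, by Appendix A.3. We work in this model, so that $Z=1$, $g_0=-\log q_0^\star$, and $R$ is formed with $f^\star$. Put

$$j^\star=q^\star\big(f^\star-\tfrac12\nabla\cdot\Sigma-\tfrac12\Sigma\nabla\log q^\star\big).$$

Then $R(q^\star,j^\star)=0$ and $\partial_tq^\star+\nabla\cdot j^\star=0$. By Lemma 3, the factor in parentheses has $C^s(B(x,1))$ norm at most $\mathrm{poly}(x)$.

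**Step (i): High-order mollification.** Let $k$ be a smooth signed kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. With $h=n^{\eta-1}$, set $u=q^\star*k_h$ and $v=j^\star*k_h$.

The density $q^\star$ is bounded and has all moments. Hence $q^\star$ and $j^\star$ have bounded polynomially weighted $L^2$ norms, and Young's inequality gives (7).

Take $\eta$ so small that $h\,\mathrm{poly}(x)\to0$ uniformly on $|x|\le n^{\eta/2}$ for the finitely many polynomial bounds used below. On this ball, for large $n$, the $C^s(B(x,h))$ norms of $q^\star$, $\nabla q^\star$ and $j^\star$ are at most $\mathrm{poly}(x)\,q^\star(x)$. Taylor's theorem gives

$$|u-q^\star|+|\nabla u-\nabla q^\star|+|v-j^\star|\le\mathrm{poly}(x)\,h^sq^\star\le\tfrac12q^\star.\tag{13}$$

In particular $\chi u\ge0$. Convolution preserves mass and the continuity equation, so (6) holds.

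**Step (ii): The path term.** By linearity and (13), $|R(u,v)|\le\mathrm{poly}(x)h^sq^\star$ on the support of $\chi$. Moreover,

$$R(\chi u,\chi v)=\chi R(u,v)+\tfrac12u\,\Sigma\nabla\chi.$$

Using $|\nabla\chi|^2\le C\chi$, we obtain

$$\frac{|\sigma^{-1}R(\chi u,\chi v)|^2}{\chi u}\le\mathrm{poly}(x)\,h^{2s}q^\star+Cq^\star\,\mathbf 1\{|x|\ge n^{\eta/2}/2\}.$$

The moment bounds give $\mathcal L_{\rm path}(\chi u,\chi v)\le Ch^{2s}+O(n^{-\infty})$.

**Step (iii): The initial term.** For $a\ge0$ and $b>0$,

$$a-b\le a\log(a/b)\le(a-b)+(a-b)^2/b.$$

Take $a=\chi u_0$ and $b=q_0^\star$. Since $\int u_0=1$, the moment bounds give $\int(\chi u_0-q_0^\star)=O(n^{-\infty})$. By (13),

$$\int\frac{(\chi u_0-q_0^\star)^2}{q_0^\star}\le Ch^{2s}+O(n^{-\infty}).$$

Altogether $|\mathcal L(\chi u,\chi v)|\le Ch^{2s}$. Lemma 2 now gives

$$\Delta_{128(n+2)}\le Cn^{-2s(1-\eta)}$$

for large $n$. Monotonicity and the bound $\Delta_0\le C$ extend this to all degrees. Since $\eta$ can be arbitrarily small, the claim follows. Every constant used depends only on $\eta$ and the quantities listed in the theorem. □

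### C.4 Proof of Theorem 2

**Step (i): A family of drifts.** Let $\zeta$ be smooth, supported in $(0,1)^K$, and equal to one on $[\frac14,\frac34]^K$. For an integer $M$ and signs $\tau=(\tau_i)$ indexed by $\{0,\dots,M-1\}^K$, set

$$f^\tau(x)=c_0M^{-s}\sum_i\tau_i\,\zeta(Mx-i)\,e_1.$$

Choose $c_0>0$, independent of $M$, so that $\|f^\tau\|_{C_b^s}\le1$. Let $U$ be the union of the cubes $(i+[\frac14,\frac34]^K)/M$. It has volume $2^{-K}$. Let $\nu$ be the uniform law on $U$.

Write $\mathbb Q^\tau$ for the posterior under $f^\tau$, and $\mathbb Q^\circ$ for the posterior under zero drift. By (G) and Pinsker's inequality, the two priors are within $CM^{-s}$ in total variation. The likelihood is bounded and fixed, so the same holds for the posteriors. By Lemma 3, the marginals $q_t^\circ$ of $\mathbb Q^\circ$ are bounded below on $[0,1]^K$. Hence $\nu\le Cq_t^\circ$.

**Step (ii): A small gap determines the signs.** Suppose that for every $\tau$ some law $\mathbb Q$ with drift in $\mathcal B$ has $\mathrm{KL}(\mathbb Q\|\mathbb Q^\tau)\le\varepsilon M^{-2s}$. On $(t_N,T)$ the posterior drift equals $f^\tau$. By (G), there is a time $t$ in this interval at which $b^\tau=b(\cdot,t)\in\mathcal B$ satisfies

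$$\mathbb E_{\mathbb Q}|b^\tau(x(t))-f^\tau(x(t))|^2\le C\varepsilon M^{-2s}.$$

Let $E\subset U$ be the set where exactly one of $b_1^\tau$ and $f_1^\tau$ is positive. On $E$ we have $|b^\tau-f^\tau|\ge c_0M^{-s}$, so $\mathbb Q(x(t)\in E)\le C\varepsilon$. Pinsker's inequality and Step (i) give

$$\nu(E)\le C(\varepsilon+M^{-s})\le1/32,$$

provided $\varepsilon$ is a sufficiently small constant and $M$ exceeds a sufficiently large one.

**Step (iii): Counting.** The Gilbert–Varshamov bound [25, Lemma 2.9] supplies at least $2^{M^K/8}$ sign vectors that differ pairwise in at least $M^K/8$ places. By Step (ii), the corresponding sets $\{b_1^\tau>0\}$ have pairwise symmetric differences of $\nu$-measure at least $1/8-2/32=1/16$.

Haussler's theorem [24] states that a class of VC dimension at most $D$ contains at most $e(D+1)(2e/a)^D$ sets at pairwise distance at least $a$, for any probability measure. Thus

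$$2^{M^K/8}\le e(D+1)(32e)^D.$$

This fails for $M=\lceil C_1D^{1/K}\rceil$ with $C_1$ large. Some $f^\tau$ therefore has gap at least $\varepsilon M^{-2s}\ge cD^{-2s/K}$.

For the last assertion, take $\sigma=I$ in (5). At each time, every drift in $\mathcal Q_d$ is a polynomial field of degree at most $d+1$ divided by a positive function. The sets $\{b_1>0\}$ are then positivity sets of a vector space of dimension $\binom{K+d+1}{K}\le Cd^K$, and this dimension bounds their VC dimension. □
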